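# Threshold optimality implies Whittle indexability, up to ties, for discounted and finite unichain restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whittle index of a restless bandit is defined only when the bandit is indexable. Indexability is usually proved in two steps: a threshold policy is shown to be optimal for every activation penalty, and the threshold is then shown to be monotone in the penalty. We prove that the second step follows from the first, up to the resolution of ties. More precisely, a bandit is indexable if and only if any two of its passive sets are nested. This holds for discounted bandits on arbitrary state spaces, under a standard growth condition on the cost, and for finite unichain bandits with average cost. For each discount factor above 1/2, we determine the finite partial orders for which optimality of monotone policies has the same consequence. Most multi-dimensional orders fail. Nevertheless, we show that discounted stochastic monotone bandits with bounded costs are indexable on every lattice. For populations of identical finite arms, under irreducibility and nondegeneracy assumptions, we show that indexability up to ties is necessary for one priority rule to be asymptotically optimal at all budgets. Finally, we compute all indices of a finite discounted bandit whose passive sets are thresholds in a known order in matrix multiplication time.

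## 1. Introduction

A restless bandit problem asks how to share a limited resource among Markov processes that keep evolving whether or not they are served. The problem is PSPACE-hard [17]. Whittle [21] proposed to price the resource, solve the problem of each arm separately, and rank states by the price at which service ceases to be worthwhile. The resulting policy is asymptotically optimal under additional conditions [20]. It requires *indexability*: the set of states in which it is optimal to rest must grow with the price.

Indexability is most often established in two steps. First, threshold policies are shown to be optimal at every price. Then a separate argument shows that the threshold moves monotonically. The second step is carried out by calculations specific to the model [3, 9], or under stronger restrictions on the parameters [10, 12], or under the hypothesis that resource usage is monotone in the threshold [4]. Akbarzadeh and Mahajan [1] include monotonicity of the threshold in their property (P). Their proof of indexability for stochastic monotone bandits also assumes monotone resource usage [1, Section 5.2].

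The approach through partial conservation laws [13, 14, 15] proves both steps together, but requires positive marginal work. The earlier result closest to ours is that of Mate et al. [11], who deduce indexability from threshold optimality in the particular model of collapsing bandits.

We make four contributions.

First, we show that the second step is automatic. A bandit is indexable if and only if its passive sets are totally ordered by inclusion (Theorem 1). In particular, if some threshold policy is optimal from all states at every price, then the bandit is indexable up to ties. No order structure on the dynamics or the costs is needed. The result covers discounted bandits on arbitrary state spaces, under a growth condition on the cost, and finite unichain bandits with average cost.

Second, we treat partially ordered state spaces under discounting. For a finite order and a discount factor above 1/2, optimality of monotone policies forces indexability up to ties exactly when each state is incomparable with at most one other (Theorem 2). A switching curve is therefore not enough in general. By a different argument, we show that the stochastic monotonicity conditions of [1], with bounded costs, imply indexability on every lattice (Theorem 4). The extra hypothesis used in [1] always holds.

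Third, for a discounted bandit with $K$ states whose passive sets are thresholds in a known order, we obtain all indices from one triangular factorization (Theorem 3). This takes $O(K^{\omega+\varepsilon})$ arithmetic operations, where $\omega<2.372$ is the exponent of matrix multiplication [2]. The threshold algorithm of [1] takes $O(K^3)$ operations, and the general algorithm of [7] takes $O(K^{2.5286})$.

Fourth, we show that indexability is not an artifact of Whittle's construction. For non-indexable arms, Verloop [19] constructs priority rules that depend on the budget. We prove that, for identical finite arms satisfying irreducibility and nondegeneracy assumptions, such dependence is unavoidable. If one ranking is asymptotically optimal at all budgets, then the arm is indexable up to ties and the ranking is by its index (Theorem 5).

**Notation.** "Increasing" and "decreasing" are meant in the weak sense. We write $f^+=\max(f,0)$ and $\operatorname{osc}f=\sup f-\inf f$. Transition kernels act on functions. A subset $S$ of an ordered set is a *lower set* if $x\in S$ and $y\preceq x$ imply $y\in S$.

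## 2. Model and solution concept

### 2.1 Restless bandit with an activation penalty

A restless bandit (RB) has a measurable state space $\mathcal X$, transition kernels $P(0)$ and $P(1)$, and a measurable cost $c(x,a)$. Action $0$ is passive and action $1$ is active. Each activation incurs a further penalty $\lambda\in\mathbb R$. We consider two criteria.

**Discounted cost.** Let $\beta\in(0,1)$. We assume that there are a measurable $W\ge1$ and constants $C<\infty$ and $\gamma<1$ such that
$$|c(\cdot,a)|\le CW,\qquad \beta P(a)W\le\gamma W,\qquad a\in\{0,1\}.$$
For bounded costs, take $W=1$. Define
$$\Delta_\lambda(x,a)=(1-\beta)\bigl(c(x,a)+\lambda a\bigr)+\beta P(a)V_\lambda(x)-V_\lambda(x).\tag{1}$$
By the contraction principle, the value function $V_\lambda$ is the unique measurable solution, bounded in absolute value by a multiple of $W$, of
$$\min\{\Delta_\lambda(x,0),\Delta_\lambda(x,1)\}=0,\qquad x\in\mathcal X.\tag{2}$$
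A policy $g:\mathcal X\to\{0,1\}$ has value $D^{(g)}+\lambda N^{(g)}$. Here $D^{(g)}$ and $N^{(g)}$ are its expected discounted cost and number of activations, each multiplied by $1-\beta$.

**Average cost.** We assume that $\mathcal X$ is finite and that every stationary policy has a single recurrent class. The optimality equation is again (2), with
$$\Delta_\lambda(x,a)=c(x,a)+\lambda a+P(a)h_\lambda(x)-h_\lambda(x)-\rho_\lambda .$$
It has a solution $(\rho_\lambda,h_\lambda)$, and $\rho_\lambda$ is the optimal average cost [18, Section 8.4]. The function $\Delta_\lambda$ does not depend on the solution chosen (see Appendix A).

### 2.2 Indexability

Under either criterion, the advantage of the passive action is
$$u_\lambda(x)=\Delta_\lambda(x,1)-\Delta_\lambda(x,0).$$
A set $S\subseteq\mathcal X$ is *optimal at $\lambda$* if $u_\lambda\ge0$ on $S$ and $u_\lambda\le0$ outside $S$. This means that resting exactly on $S$ attains the minimum in (2) in every state. As in [1], the *passive set* is
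$$\Pi_\lambda=\{x:u_\lambda(x)>0\}.$$

**Definition 1.** An RB is *indexable* if $\Pi_\lambda$ is increasing in $\lambda$. Its Whittle index is then $w(x)=\inf\{\lambda:x\in\Pi_\lambda\}$.

**Definition 2.** An RB is *indexable up to ties* if there is a function $w:\mathcal X\to\mathbb R$, called an *index*, such that
$$u_\lambda(x)\le0\ \text{ for }\lambda\le w(x),\qquad u_\lambda(x)\ge0\ \text{ for }\lambda\ge w(x).$$

Definition 1 resolves every tie in favour of the active action. Definition 2 allows ties to be resolved either way.

## 3. Necessary and sufficient conditions for indexability

### 3.1 Preliminary results

**Lemma 1.** *Under either criterion, the following hold for every state $x$.*

(a) *The function $\lambda\mapsto u_\lambda(x)$ is continuous.*

(b) *It is negative for all sufficiently small $\lambda$ and positive for all sufficiently large $\lambda$.*

(c) *If the same set is optimal at $\mu$ and at $\nu>\mu$, then it is affine on $[\mu,\nu]$.*

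The proof is in Appendix A. Part (c) is a version of the classical fact that a basis of a parametric linear program is optimal on an interval [6].

Choose an optimal set $S_\lambda$ for each $\lambda$, and let
$$T_x=\{\lambda:x\in S_\lambda\}.$$
Call two states $x$ and $y$ *aligned* if $T_x\subseteq T_y$ or $T_y\subseteq T_x$. The main observation is that whenever $x$ changes its action, in either direction, an optimal action is known for every state aligned with $x$.

**Lemma 2.** *Let $\mu\le\nu$ be boundary points of $T_x$. Suppose that every state not aligned with $x$ has an action that is optimal at both $\mu$ and $\nu$. Then $u_\lambda(x)=0$ for all $\lambda\in[\mu,\nu]$.*

*Proof.* Let $\xi\in\{\mu,\nu\}$. This point lies in the closure of $T_x$ and in the closure of its complement. By Lemma 1(a):

- If $T_x\subseteq T_y$, then $u_\lambda(y)\ge0$ on $T_x$, and hence $u_\xi(y)\ge0$.
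- If $T_y\subseteq T_x$, then $u_\lambda(y)\le0$ outside $T_x$, and hence $u_\xi(y)\le0$.

Thus every state, aligned with $x$ or not, has an action that is optimal at both $\mu$ and $\nu$. These actions define a set that is optimal at both penalties. Taking $y=x$ in the two statements gives $u_\mu(x)=u_\nu(x)=0$. The result follows from Lemma 1(c). ∎

### 3.2 A characterization of indexability

**Theorem 1.** *Consider an RB under either criterion of Section 2.1.*

(a) *It is indexable if and only if the sets $\Pi_\lambda$, $\lambda\in\mathbb R$, are totally ordered by inclusion.*

(b) *It is indexable up to ties if and only if one can choose optimal sets $S_\lambda$, $\lambda\in\mathbb R$, that are totally ordered by inclusion. For every such choice, an index is given by*
$$w(x)=\sup\{\lambda:x\notin S_\lambda\}.\tag{3}$$

The theorem assumes no relation between the order of the sets and the order of the penalties.

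*Proof.* We begin with (b). If $w$ is an index, the sets $\{x:w(x)<\lambda\}$ are optimal and totally ordered.

Conversely, suppose that the sets $S_\lambda$ are totally ordered. Then any two states are aligned. Indeed, if $\lambda\in T_x\setminus T_y$ and $\lambda'\in T_y\setminus T_x$, then neither of $S_\lambda$ and $S_{\lambda'}$ contains the other.

Fix $x$. By Lemma 1(b), the number $w(x)$ in (3) is finite. If $\lambda>w(x)$, then $x\in S_\lambda$, so $u_\lambda(x)\ge0$.

Now let $\lambda<w(x)$. If $x\notin S_\lambda$, then $u_\lambda(x)\le0$. Otherwise $\lambda\in T_x$. The complement of $T_x$ contains a point below $\lambda$, by Lemma 1(b), and a point above $\lambda$, by (3). Hence $T_x$ has boundary points $\mu\le\lambda\le\nu$, and Lemma 2 gives $u_\lambda(x)=0$.

By continuity, $u_{w(x)}(x)=0$. Therefore $w$ is an index.

In (a), necessity is immediate. For sufficiency, apply (b) with $S_\lambda=\Pi_\lambda$. Then $x\in\Pi_\lambda$ for $\lambda>w(x)$, while $u_\lambda(x)\le0$ for $\lambda\le w(x)$. Thus $\Pi_\lambda=\{x:w(x)<\lambda\}$, which is increasing in $\lambda$. ∎

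Suppose that $\mathcal X$ is totally ordered, or more generally totally preordered, for example by a real-valued score. A *threshold policy* is a policy that rests exactly on a lower set.

**Corollary 1.** *Under either criterion, suppose that some threshold policy is optimal at each $\lambda$. Then the RB is indexable up to ties, and it has an index that is increasing in the state. If every $\Pi_\lambda$ is a lower set, then the RB is indexable and its Whittle index is increasing.*

*Proof.* Lower sets are totally ordered by inclusion, and (3) is increasing in $x$ when all $S_\lambda$ are lower sets. ∎

**Some remarks**

1. The requirement in property (P) of [1] that the thresholds increase with $\lambda$ can be deleted. If optimal thresholds exist, they can be chosen to increase.
2. Every failure of indexability is witnessed by a reversal between two states: one passive set contains $x$ but not $y$, and another contains $y$ but not $x$.
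3. The hypothesis concerns optimality in every state. Optimality of a threshold policy from one initial state is a weaker statement, and is not covered.
4. The proof uses only Lemma 1. It therefore applies to any other criterion for which those three properties can be verified.

### 3.3 Partially ordered state spaces

For multi-dimensional models,ordinary structural results say that an optimal policy rests on a lower set of a partial order. The next theorem determines when this suffices.

**Theorem 2.** *Let $\mathcal X$ be a finite partially ordered set, and fix $\beta\in(1/2,1)$. The following are equivalent.*

(a) *Every $\beta$-discounted RB on $\mathcal X$ that has an optimal lower set at each $\lambda$ is indexable up to ties.*

(b) *Each state is incomparable with at most one other state.*

The proof is in Appendix B. Condition (b) already fails for a $2\times3$ grid. The restriction on $\beta$ cannot be removed, because every finite RB with $\beta\le1/2$ is indexable [1, Section 3.2].

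## 4. Computing the index of a threshold bandit

In this section the cost is discounted. Under Corollary 1, the index of a state is determined by the evaluation of one known policy, unless its marginal work vanishes.

**Proposition 1.** *Suppose that the optimal sets $S_\lambda$ are lower sets of a total preorder, and let $w$ be given by (3). Fix $x$, assume that $\{y:y\prec x\}$ is measurable, and let $g$ rest exactly on this set. Then*
$$w(x)=\frac{(1-\beta)\bigl(c(x,0)-c(x,1)\bigr)+\beta\bigl(P(0)-P(1)\bigr)D^{(g)}(x)}{1-\beta+\beta\bigl(P(1)-P(0)\bigr)N^{(g)}(x)}$$
*whenever the denominator is nonzero.*

*Proof.* The point $\lambda=w(x)$ is a boundary point of $T_x$. By the proof of Lemma 2, $g$ is optimal there and $u_\lambda(x)=0$. Substitute $V_\lambda=D^{(g)}+\lambda N^{(g)}$ in (1). ∎

This ratio is the marginal productivity index of Niño-Mora [14, 15]. Here it is identified without assuming any conservation law.

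### 4.1 All indices from one factorization

For bounded costs, write $c_a=c(\cdot,a)$ and set
$$B_a=I-\beta P(a),\qquad G=B_0B_1^{-1},\qquad s=c_0-Gc_1.$$
For a bounded function $f$, let $z_a=(1-\beta)(c_a+\lambda a\mathbf 1)-B_af$. Since $G\mathbf 1=\mathbf 1$,
$$Gz_1-z_0=(1-\beta)(\lambda\mathbf 1-s).\tag{4}$$

Now let $\mathcal X=\{1,\dots,K\}$, and let $g_k$ rest on $\{1,\dots,k\}$. The first $k$ rows of $(I-\beta P^{(g_k)})B_1^{-1}$ are those of $G$, and its other rows are those of $I$. This matrix is invertible, so every leading principal minor of $G$ is nonzero. Hence $G=LU$, where $L$ is unit lower triangular and $U$ is upper triangular. Put
$$r=L^{-1}s,\qquad q=L^{-1}\mathbf 1.$$

**Theorem 3.** *Consider a discounted RB on $\{1,\dots,K\}$, and fix $\varepsilon>0$.*

(a) *If every $\Pi_\lambda$ is a lower set, then $q_K\neq0$ and*
$$w(k)=\begin{cases}r_k/q_k,&q_k\ne0,\\ w(k+1),&q_k=0.\end{cases}$$

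(b) *With $O(K^{\omega+\varepsilon})$ arithmetic operations and comparisons, independently of $\beta$, one can compute $r$ and $q$ and decide whether some threshold policy is optimal at each $\lambda$.*

*Proof.* Take $f$ in (4) to be the value of $g_k$. Then $z_0$ vanishes on $\{1,\dots,k\}$, and $z_1$ vanishes elsewhere. Since the leading minors are nonzero, (4) has a unique solution with these supports. With $e_j$ denoting the $j$th unit vector, it is
$$z_1=(1-\beta)\sum_{j\le k}(\lambda q_j-r_j)U^{-1}e_j,\qquad z_0=-(1-\beta)\sum_{j>k}(\lambda q_j-r_j)Le_j.\tag{5}$$
In particular, whenever $g_k$ is optimal and $k\ge1$,
$$u_\lambda(k)=(1-\beta)(\lambda q_k-r_k)/U_{kk}.\tag{6}$$

By Corollary 1, $w$ is increasing. Thus $g_k$ is optimal at $\lambda=w(k)$, where $u_\lambda(k)=0$. This gives $w(k)q_k=r_k$.

If $q_k=0$, then $r_k=0$, and (6) shows that $\Pi_\lambda$ never equals $\{1,\dots,k\}$. Since $\Pi_\lambda=\mathcal X$ for large $\lambda$, we have $k<K$. The states $k$ and $k+1$ then belong to the same passive sets, which proves (a).

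Inversion and triangular factorization take $O(K^{\omega+\varepsilon})$ operations [5]. Given $L$ and $U^{-1}$, running sums produce the coefficients in (5) for all $k$ in $O(K^2)$ operations. The policy $g_k$ is optimal exactly on the interval where $z_0,z_1\ge0$. It remains to check whether these $K+1$ intervals cover $\mathbb R$, which can be done by sorting. ∎

The factorization is the non-adaptive counterpart of the pivoting algorithms of [7, 16]. The speed-up is possible because the order of the pivots is known in advance.

## 5. Some special cases

### 5.1 Stochastic monotone bandits

Let $\mathcal X$ be partially ordered. We call an RB *stochastic monotone* if the following hold for every bounded, measurable, increasing $f$.

- **(M1)** $P(1)f$ is increasing.
- **(M2)** $P(0)f-P(1)f$ is increasing.
- **(M3)** $c(\cdot,1)$ and $c(\cdot,0)-c(\cdot,1)$ are increasing.

On a finite totally ordered set, these are equivalent to conditions (D1)–(D4) of [1].

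With bounded costs and discounting, value iteration shows that $V_\lambda$ is increasing. Hence $u_\lambda$ is decreasing. For a total order, Corollary 1 immediately gives indexability. For a partial order, Theorem 2 shows that a further argument is needed.

**Theorem 4.** *Consider a discounted stochastic monotone RB with bounded costs. Suppose that any two states have a common upper bound and a common lower bound, as in every lattice.*

(a) *For all states $x$ and all $\lambda<\lambda'$,*
$$u_{\lambda'}(x)-u_\lambda(x)\ \ge\ \tfrac12(1-\beta)^2(\lambda'-\lambda).$$
*In particular, the RB is indexable. Its Whittle index is increasing in the state, and is the unique penalty at which the two actions tie.*

(b) *If the policy $g$ rests on a lower set, and the policy $g'$ satisfies $g'\le g$, then $N^{(g')}\le N^{(g)}$.*

The proof is in Appendix C. Part (b) contains the additional hypothesis used in [1, Section 5.2]. Some assumption on the order is necessary, since every RB satisfies (M1)–(M3) for the order in which no two distinct states are comparable.

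As an example, consider a machine with $d$ components and state space $\mathbb Z_+^d$. Let $R$ and $R'$ be monotone deterioration kernels, and let $Q$ be a fixed restart distribution. For $p\in[0,1]$, the kernels
$$P(0)=(1-p)R+pR',\qquad P(1)=(1-p)R+pQ$$
describe a repair that succeeds with probability $p$. They satisfy (M1) and (M2). The model is therefore indexable for every $d$, every $\beta$, and all bounded costs satisfying (M3).

### 5.2 Hidden Markov bandits

Let $Z_t$ be a hidden Markov chain on $\{0,1\}$ whose transition probabilities $p_{ij}$ do not depend on the action. In each period, the controller chooses an action and then observes a signal from a finite set. The law of the signal depends arbitrarily on $Z_t$ and on the action.

The state is the belief $x\in[0,1]$ that $Z_t=1$. The costs are $c(x,0)=0$ and $c(x,1)=-x$. Put $\delta=p_{11}-p_{01}$, which may have either sign.

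**Proposition 2.** *If $\beta|\delta|\le1/2$, then this discounted RB is indexable. In particular, if $|\delta|\le1/2$, it is indexable for every discount factor and all signal laws.*

*Proof.* Let $f$ be concave, with all chord slopes in a closed interval $J$. Then $\phi(x)=f(p_{01}+\delta x)$ is concave, with slopes in $\delta J$.

The function $P(a)f$ is the expectation of $\phi$ at the posterior belief. It is concave, being a sum of perspectives of $\phi$ composed with affine maps. By Jensen's inequality it is at most $\phi$, with equality at $0$ and $1$. Its slopes therefore also lie in $\delta J$.

Thus one step of value iteration preserves concavity, and changes the length $\ell$ of the interval of slopes to at most $1-\beta+\beta|\delta|\ell$. For $V_\lambda$, this gives $\ell\le(1-\beta)/(1-\beta|\delta|)$. Every chord slope of $u_\lambda$ is then at most
$$-(1-\beta)+\beta|\delta|\ell\le0.$$
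Hence $\Pi_\lambda$ is a lower set, and Corollary 1 applies. ∎

Slope bounds of this kind are the usual route to threshold optimality in hidden Markov bandits [10, 12]. Corollary 1 makes them sufficient for indexability as well.

## 6. Indexability and the optimality of priority rules

Consider $n$ independent copies of a finite RB. Exactly $m=\lfloor\alpha n\rfloor$ of them must be active in each period, and the objective is the sum of their costs.

A total order $\prec$ on $\mathcal X$ defines a *priority rule*, which activates $m$ arms in the highest states. The rule is *asymptotically optimal* if its cost exceeds the optimal cost by $o(n)$.

Call $\lambda$ *regular* if $u_\lambda(x)\ne0$ for every $x$. When the optimal policy at a regular $\lambda$ is irreducible, let $\pi_\lambda$ be its invariant distribution and $\alpha_\lambda$ its stationary probability of activation.

**Theorem 5.** *Consider identical arms on a finite state space, and fix a total order $\prec$.*

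(a) *Under discounted cost, suppose that every stationary policy is irreducible and that all but finitely many $\lambda$ are regular. The following are equivalent.*

- *For every regular $\lambda$, the priority rule is asymptotically optimal when $\alpha=\alpha_\lambda$ and the initial states are independent with law $\pi_\lambda$.*
- *The RB is indexable up to ties, with an index that is increasing for $\prec$.*

(b) *Under average cost, suppose that all entries of $P(0)$ and $P(1)$ are positive. If the priority rule is asymptotically optimal for every $\alpha\in[0,1]$, then the RB is indexable up to ties, with an index that is increasing for $\prec$.*

The proof is in Appendix D. Part (b) complements the sufficient condition of Weber and Weiss [20]. It asserts only necessity: their theorem also requires a globally attracting equilibrium.

## 7. Conclusion

For discounted bandits and for finite unichain bandits, indexability up to ties is equivalent to the optimality of threshold policies in some fixed order. A structural result that gives thresholds at every penalty therefore gives an index with no further work. For partial orders this implication usually fails, but stochastic monotonicity restores it for discounted bandits with bounded costs on lattices.

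Two cases are left outside these results. For average-cost models on infinite state spaces, Lemma 1 has to be checked for the model at hand. For models with several thresholds, Theorem 2 shows that the shape of the optimal policy does not in general settle indexability.

## Appendix A. Proof of Lemma 1

**Discounted cost.** We have $V_\lambda=\inf_g(D^{(g)}+\lambda N^{(g)})$. Here $0\le N^{(g)}\le1$ and $|D^{(g)}|\le C'W$, with $C'=C(1-\beta)/(1-\gamma)$. The two constant policies have $N^{(g)}=0$ and $N^{(g)}=1$. Hence
$$|V_\lambda-V_{\lambda'}|\le|\lambda-\lambda'|,\qquad |V_\lambda-\min(\lambda,0)|\le C'W.$$
The first inequality gives (a). The second shows that $u_\lambda(x)-(1-\beta)\lambda$ is bounded in $\lambda$ for each $x$, which gives (b).

For (c), let $S$ be optimal at $\mu$ and $\nu$, and let $\lambda=(1-t)\mu+t\nu$ with $t\in[0,1]$. Substitute $(1-t)V_\mu+tV_\nu$ for $V_\lambda$ in (1). The result is $(1-t)\Delta_\mu+t\Delta_\nu$. It is nonnegative, and it vanishes at the action prescribed by $S$ in every state. Thus the interpolated function solves (2). By uniqueness, $\Delta_\lambda=(1-t)\Delta_\mu+t\Delta_\nu$.

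**Average cost.** We first recall why $h_\lambda$ is unique up to a constant. Let $h$ and $h'$ be solutions with minimizing policies $g$ and $g'$, and put $f=h-h'$. Then
$$P^{(g)}f\le f\le P^{(g')}f.$$
The set where $f$ is minimal is closed under $g$, and the set where $f$ is maximal is closed under $g'$. If $f$ were not constant, these sets would be disjoint. Combining $g$ and $g'$ would then give a policy with two recurrent classes, a contradiction.

Part (c) now follows by interpolating $(\rho,h)$ as above.

For a fixed policy, the gain and the normalized relative value function are affine in $\lambda$. The policy is therefore optimal on a closed interval, on which $u_\lambda$ is affine. Finitely many such intervals cover $\mathbb R$, which gives (a).

For either constant policy, the relative value function does not depend on $\lambda$. The advantage computed from it is $\lambda$ plus a function of $x$. Thus the always-active policy solves (2) for small $\lambda$, and the always-passive policy does so for large $\lambda$, with strict advantages. This gives (b). ∎

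## Appendix B. Proof of Theorem 2

**(b) implies (a).** Choose optimal lower sets $S_\lambda$. Comparable states are aligned, so each state has at most one state that is not aligned with it.

Suppose that the RB is not indexable up to ties. Then there are $x$ and $\lambda_1<\lambda_2$ with
$$u_{\lambda_1}(x)>0>u_{\lambda_2}(x),$$
since otherwise $\inf\{\lambda:u_\lambda(x)>0\}$ would be an index. By Lemma 1(b), $T_x$ has boundary points
$$\mu_1<\lambda_1<\mu_2<\lambda_2<\mu_3.$$
The exceptional state, if there is one, has a common optimal action at two of these three points. By Lemma 2, $u_\lambda(x)$ vanishes between those two points. That interval contains $\lambda_1$ or $\lambda_2$, a contradiction.

**(a) implies (b).** Suppose that $x$ is incomparable with at least two states. Among the states incomparable with $x$, choose a minimal element $y$, and then a minimal element $z$ of the remainder. Let $A=\{v:v\prec x\}$. Each of the sets
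$$A,\quad A\cup\{x\},\quad A\cup\{x,y\},\quad A\cup\{y\},\quad A\cup\{y,z\},\quad A\cup\{x,y,z\}\tag{7}$$
is a lower set.

Put $\kappa=\beta/(1-\beta)>1$. Make every state $v\ne x$ absorbing under both actions, with $c(v,1)=0$. Then $V_\lambda(v)=\min\{\lambda,c(v,0)\}$, and $v\in\Pi_\lambda$ exactly when $\lambda>c(v,0)$.

Take $c(y,0)=-1$ and $c(z,0)=1$. Choose the other passive costs to be below $-\kappa$ on $A$ and above $\kappa$ outside $A\cup\{x,y,z\}$. Within each of these two groups, let them increase along a linear extension of the order.

From $x$, let the active action lead to $y$ at cost $\kappa$, and the passive action lead to $z$ at cost $0$. Then
$$\frac{u_\lambda(x)}{1-\beta}=\begin{cases}\lambda+\kappa,&\lambda\le-1,\\ (1-\kappa)\lambda,&-1\le\lambda\le1,\\ \lambda-\kappa,&\lambda\ge1.\end{cases}$$

As $\lambda$ increases, $\Pi_\lambda$ first fills $A$, then runs through the sets in (7), and then fills the rest of $\mathcal X$. It is always a lower set. However, $u_\lambda(x)$ is positive on $(-\kappa,0)$ and negative on $(0,\kappa)$, so no index exists. ∎

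## Appendix C. Proof of Theorem 4

All functions below are bounded and measurable. The assumption on the order implies that, for decreasing $f$ and $h$,
$$\sup(f+h)=\sup f+\sup h,\qquad \inf(f+h)=\inf f+\inf h.\tag{8}$$
For the first identity, take a common lower bound of near-maximizers of $f$ and $h$. For the second, take a common upper bound of near-minimizers. It follows that $\operatorname{osc}$ is also additive on decreasing functions.

Define
$$E=I-G=\beta\bigl(P(0)-P(1)\bigr)B_1^{-1}.$$

**Lemma 3.** *If $f$ is decreasing and $0\le f\le1$, then $Ef$ is decreasing, $-1\le Ef\le\beta$, and $\operatorname{osc}Ef\le\beta$.*

*Proof.* Let $h=B_1^{-1}f=\sum_{t\ge0}\beta^tP(1)^tf$. By (M1) and (M2), the functions $h$, $P(1)h$, $P(0)h$ and $Ef$ are decreasing. Moreover, $f\le h\le1/(1-\beta)$. Since $h=f+\beta P(1)h$, we also have $\operatorname{osc}h\ge\operatorname{osc}f$.

Apply (8) to the identity $h+Ef=f+\beta P(0)h$. Since $\inf h\le P(0)h\le\sup h$, we obtain
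$$\begin{aligned}
\sup Ef&\le\sup f-(1-\beta)\sup h\le\beta,\\
\inf Ef&\ge\inf f-(1-\beta)\inf h\ge-1,\\
\operatorname{osc}Ef&\le\operatorname{osc}f-(1-\beta)\operatorname{osc}h\le\beta.
\end{aligned}$$
This proves the lemma. ∎

**Lemma 4.** *Let $\theta:\mathcal X\to[0,1]$ be decreasing. The equation*
$$\psi=\mathbf 1+E(\theta\psi)$$
*has a unique bounded solution, and this solution satisfies $\psi\ge(1-\beta)/2$.*

*Proof.* Regard $\theta$ as a multiplication operator. Then
$$(I-\theta E)B_1=I-\beta\bigl(\theta P(0)+(1-\theta)P(1)\bigr)$$
has a bounded inverse. Hence so does $I-E\theta$, namely $I+E(I-\theta E)^{-1}\theta$. This gives existence and uniqueness.

Let $\Omega$ be the convex set of decreasing functions with values in $[1-\beta,1]$. Define
$$\Phi(f)=\mathbf 1+E(\theta f)-\bigl(\sup E(\theta f)\bigr)\mathbf 1.$$
For $f\in\Omega$, the product $\theta f$ is decreasing and takes values in $[0,1]$. By Lemma 3, $\Phi$ maps $\Omega$ into itself. By (8), it preserves convex combinations. The averages $f_n=n^{-1}\sum_{k<n}\Phi^k(\mathbf 1)$ therefore lie in $\Omega$ and satisfy $\|\Phi(f_n)-f_n\|_\infty\le1/n$.

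Put $\kappa_n=1-\sup E(\theta f_n)$, which lies in $[1-\beta,2]$ by Lemma 3. Then
$$\|(I-E\theta)f_n-\kappa_n\mathbf 1\|_\infty\le1/n.$$
Thus $f_n/\kappa_n$ converges uniformly to $\psi$. Each $f_n/\kappa_n$ is at least $(1-\beta)/2$. ∎

**Proof of part (a).** Take $f=V_\lambda$ in (4). Then $z_1=u_\lambda^+$ and $z_0=u_\lambda^+-u_\lambda$, so
$$u_\lambda=(1-\beta)(\lambda\mathbf 1-s)+Eu_\lambda^+.\tag{9}$$
Let $d=u_{\lambda'}-u_\lambda$, and define
$$\theta(x)=\int_0^1\mathbf 1\bigl\{(1-t)u_\lambda(x)+tu_{\lambda'}(x)>0\bigr\}\,dt.$$
Then $u_{\lambda'}^+-u_\lambda^+=\theta d$. Since $u_\lambda$ and $u_{\lambda'}$ are decreasing, so is $\theta$. Subtracting the two instances of (9) gives
$$d=(1-\beta)(\lambda'-\lambda)\mathbf 1+E(\theta d).$$
Lemma 4 now gives the stated inequality. Thus $u_\lambda(x)$ is strictly increasing in $\lambda$ and decreasing in $x$, and the other claims follow.

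**Proof of part (b).** Let $\theta=1-g$, which is decreasing, and let
$$b=(1-\beta)\mathbf 1+\beta\bigl(P(1)-P(0)\bigr)N^{(g)}.$$
Apply (4) with zero costs, $\lambda=1$ and $f=N^{(g)}$. Then $z_1=\theta b$ and $z_0=-(1-\theta)b$, so $b=(1-\beta)\mathbf 1+E(\theta b)$. By Lemma 4, $b>0$. The policy evaluation equations give
$$N^{(g)}-N^{(g')}=(I-\beta P^{(g')})^{-1}\bigl((g-g')b\bigr)\ge0.$$
This completes the proof. ∎

## Appendix D. Proof of Theorem 5

We use one observation in both parts. If no lower set of $\prec$ is optimal at $\lambda$, then there are states
$$y\prec x\quad\text{with}\quad u_\lambda(y)<0<u_\lambda(x).\tag{10}$$
Otherwise, the lower set generated by $\Pi_\lambda$ would be optimal.

Under the priority rule, in each period either all arms in $x$ are active or all arms in $y$ are passive. Let $n_x(t)$ and $n_y(t)$ be the numbers of arms in these states, and put $\zeta=\min\{u_\lambda(x),-u_\lambda(y)\}>0$. Then
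$$\sum_{i=1}^n\Delta_\lambda(X_t^i,A_t^i)\ge\zeta\min\{n_x(t),n_y(t)\}.\tag{11}$$

**Part (a).** Fix a regular $\lambda$, with optimal policy $g$. Telescoping (1) shows that every feasible $n$-armed policy has cost
$$n\,\pi_\lambda V_\lambda-\lambda m+\mathcal R,\qquad \mathcal R=\mathbb E\sum_{t\ge0}\beta^t\sum_{i=1}^n\Delta_\lambda(X_t^i,A_t^i)\ge0.$$
Only $\mathcal R$ depends on the policy.

Take any order for which $g$ is a threshold policy. Under its priority rule, the number of arms whose action differs from $g$ is
$$\bigl|m-\#\{i:g(X_t^i)=1\}\bigr|.$$
If the empirical distribution of the states at time $t$ converges in probability to $\pi_\lambda$, this number is $o(n)$ in probability. The next states are conditionally independent, so the empirical distribution at time $t+1$ converges to $\pi_\lambda P^{(g)}=\pi_\lambda$. By induction and dominated convergence, $\mathcal R=o(n)$.

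Such an order always exists. A policy is therefore asymptotically optimal exactly when its $\mathcal R$ is $o(n)$.

If $g$ is not a threshold policy for $\prec$, apply (11) at $t=0$. Since $\pi_\lambda$ is strictly positive, $\liminf\mathcal R/n>0$. We conclude that the rule $\prec$ is asymptotically optimal at $\lambda$ if and only if $\Pi_\lambda$ is a lower set.

If this holds at all regular $\lambda$, then by continuity some lower set is optimal at every $\lambda$, and Corollary 1 gives an increasing index. Conversely, if $w$ is an increasing index, then $\Pi_\lambda=\{x:w(x)<\lambda\}$ is a lower set at every regular $\lambda$.

**Part (b).** Let $\eta>0$ be the smallest transition probability. By Corollary 1, it suffices to rule out (10) at every $\lambda$.

Suppose that (10) holds. Let $g$ be optimal at $\lambda$, and let $\alpha$ be its stationary probability of activation. By telescoping, the average cost of any feasible policy is $n\rho_\lambda-\lambda m$ plus the long-run mean of $\sum_i\Delta_\lambda(X_t^i,A_t^i)$.

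Given the previous period, each of $n_x(t)$ and $n_y(t)$ has mean at least $\eta n$ and variance at most $n/4$. By (11), the priority rule therefore costs at least
$$n\rho_\lambda-\lambda m+\zeta(\eta n-\sqrt n).\tag{12}$$

For comparison, we use the simulation policy of Hong et al. [8]. Run $n$ independent stationary virtual arms under $g$. Give each real arm the action of its virtual partner, changing as few actions as possible to meet the budget. The expected number of changes in a period is at most $\sqrt n+1$.

Couple the transitions of each pair maximally, and independently across pairs. A pair with the same state and action stays together. Any other pair meets with probability at least $\eta$. The expected number $d_t$ of pairs in different states thus satisfies
$$d_{t+1}\le(1-\eta)(d_t+\sqrt n+1).$$
Hence $\limsup_t d_t=O(\sqrt n)$, and this policy costs $n\rho_\lambda-\lambda m+O(\sqrt n)$. Together with (12), this contradicts asymptotic optimality of the priority rule. ∎

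## References

1. N. Akbarzadeh and A. Mahajan (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Adv. Appl. Probab.* 54. arXiv:2008.06111.
2. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou (2025). More asymmetry yields faster matrix multiplication. *Proc. SODA*.
3. P. S. Ansell, K. D. Glazebrook, J. Niño-Mora and M. O'Keeffe (2003). Whittle's index policy for a multi-class queueing system with convex holding costs. *Math. Methods Oper. Res.* 57.
4. U. Ayesta, M. K. Gupta and I. M. Verloop (2021). On the computation of Whittle's index for Markovian restless bandits. *Math. Methods Oper. Res.* 93.
5. J. R. Bunch and J. E. Hopcroft (1974). Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28.
6. S. Gass and T. Saaty (1955). The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* 2.
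7. N. Gast, B. Gaujal and K. Khun (2023). Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Methods Oper. Res.* 97. arXiv:2203.05207.
8. Y. Hong, Q. Xie, Y. Chen and W. Wang (2023). Restless bandits with average reward: breaking the uniform global attractor assumption. *Proc. NeurIPS*.
9. K. Liu and Q. Zhao (2010). Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory* 56.
10. K. Liu, R. Weber and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.
11. A. Mate, J. Killian, H. Xu, A. Perrault and M. Tambe (2020). Collapsing bandits and their application to public health intervention. *Proc. NeurIPS*.
12. R. Meshram, D. Manjunath and A. Gopalan (2018). On the Whittle index for restless multiarmed hidden Markov bandits. *IEEE Trans. Automat. Control* 63.
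13. J. Niño-Mora (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.* 33.
14. J. Niño-Mora (2007). Dynamic priority allocation via restless bandit marginal productivity indices. *TOP* 15.
15. J. Niño-Mora (2020). A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* 45.
16. J. Niño-Mora (2020). A fast-pivoting algorithm for Whittle's restless bandit index. *Mathematics* 8. arXiv:2601.14819.
17. C. H. Papadimitriou and J. N. Tsitsiklis (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
18. M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
19. I. M. Verloop (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26.
20. R. R. Weber and G. Weiss (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27.
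21. P. Whittle (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A.
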